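\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\EE}{\mathcal E}
\newcommand{\hh}{\widehat h_{\lambda,N}}
\newcommand{\hf}{\widetilde h_{\lambda,N}}
\newcommand{\hs}{h^*_{\lambda}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf Sharp Convergence Rates for the Structure-Preserving\\ Kernel Learning of Hamiltonian Systems}
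\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp convergence rates are established for the kernel ridge estimator of Hu, Ortega, and Yin, which reconstructs a Hamiltonian from $N$ noisy values of its vector field. Under a source condition of order $\gamma$, and for any sampling measure, the estimator and its derivatives converge uniformly at the rate $N^{-\gamma/(2\gamma+1)}$ on compact sets. For decaying kernels, the rate on the whole phase space is $(\log N/N)^{\gamma/(2\gamma+1)}$. Both rates are minimax optimal. The original exponent was $\gamma/(2\gamma+3)$, and the best one previously available under these hypotheses was $\gamma/(2\gamma+2)$. The source condition is then removed for a family of analytic kernels that contains the Gaussian. For these kernels and compactly supported nonsingular sampling, the exact convergence exponent is determined for every Hamiltonian and every polynomial regularization schedule. In particular, the Gaussian process posterior mean learns polynomial and trigonometric Hamiltonians at the rate $N^{-1/2+o(1)}$ on every compact set, including regions that contain no data.
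\end{abstract}

\tableofcontents

\section{Introduction}

A conservative mechanical system with $d$ degrees of freedom is described in canonical coordinates by a function $H:\R^{2d}\to\R$ through {\bf Hamilton's equations}
\[
\dot z=X_H(z):=J\nabla H(z),
\]
with $J$ the canonical symplectic matrix. When $H$ has to be inferred from data, one faces a statistical question: {\it how accurately, and on which part of the phase space, can $H$ be recovered from $N$ noisy measurements?}

Many learning methods enforce the form of these equations by modeling $H$ itself, as Hamiltonian neural networks do \cite{HNN}. Hu, Ortega, and Yin \cite{HOY} did this in a reproducing kernel Hilbert space (RKHS) and obtained a closed-form estimator with a convergence rate. Their method has been extended to Poisson systems \cite{Poisson} and to trajectory data \cite{HMOV}; see also \cite{Jalalian}. Their main theorem does not say whether the rate is optimal, and it does not cover the Gaussian process posterior mean. It also rests on an abstract source condition, and it is not apparent which Hamiltonians satisfy it. {\it This paper addresses these three points without modifying the estimator.}

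\paragraph{Setup and summary of the main results.}
The data are
\[
X^{(i)}=X_H(Z^{(i)})+\varepsilon^{(i)},\qquad i=1,\dots,N,
\]
together with the states $Z^{(i)}$, which are IID with law $\mu$. The noise vectors are IID, independent of the states, centered, and have covariance at most $\sigma^2I$. The noise is {\bf sub-Gaussian} if $\mathbb E e^{v\cdot\varepsilon}\le e^{\sigma^2|v|^2/2}$ for all $v$, and {\bf Gaussian} if its law is $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Sub-Gaussianity is also needed in \cite{HOY}, where the Hanson--Wright inequality is used.

Let $K\in C_b^{2s+1}(\R^{2d}\times\R^{2d})$, $s\ge1$, be a Mercer kernel with RKHS $(\HK,\|\cdot\|_K)$. The {\bf structure-preserving kernel estimator} is
\[
\hh:=\mathop{\arg\min}_{h\in\HK}\ \frac1N\sum_{i=1}^N|X_h(Z^{(i)})-X^{(i)}|^2+\lambda\|h\|_K^2 .
\]
Let $A:\HK\to L^2(\mu;\R^{2d})$ be given by $Ah=X_h$, and put $B=A^*A$. The {\bf source condition} of order $\gamma\in(0,1)$ is
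\begin{equation}\label{source}
H\in\Omega_S^\gamma:=\{B^\gamma\psi\mid\|\psi\|_K<S\}.
\end{equation}
Under \eqref{source}, and for $\lambda\asymp N^{-\alpha}$, \cite[Theorem 4.8 and Remark 4.9]{HOY} give, with high probability,
\begin{equation}\label{old}
\|\hh-H\|_{C_b^s}\lesssim\|\hh-H\|_K\lesssim N^{-\min\{\alpha\gamma,\frac12(1-3\alpha)\}},\qquad 0<\alpha<\tfrac13 .
\end{equation}
A coercivity condition $B\succeq cI$ replaces $3\alpha$ by $2\alpha$. Since $B$ is compact, that condition requires $\HK$ to be finite-dimensional. Our results are as follows.

\begin{enumerate}[leftmargin=*]
\item In Section \ref{sec:general} we keep the hypotheses of \eqref{old} and prove that, for every compact set $U$,
\begin{equation}\label{new}
\|\hh-H\|_{C^s(U)}\lesssim N^{-\min\{\alpha\gamma,\frac12(1-\alpha)\}},\qquad 0<\alpha<1.
\end{equation}
If $K$ decays away from the diagonal, the bound holds on all of $\R^{2d}$ with an extra factor $\sqrt{\log N}$ in the stochastic term (Theorem \ref{thm:upper}). The optimized rates are minimax, including the logarithm (Theorem \ref{thm:lower}).

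\item In Section \ref{sec:entire} we drop both \eqref{source} and the assumption $H\in\HK$. We work with kernels of finite order, such as the Gaussian, and compactly supported nonsingular $\mu$. Every $C^1$ Hamiltonian with $X_H\ne0$ in $L^2(\mu)$ has an explicit index $\gamma_H\in[-\frac12,\frac12]$. With Gaussian noise and {\it any} $\alpha>0$, the {\it exact} convergence exponents are (Theorem \ref{thm:exact}):
\begin{description}
\item[(i)] $\min\{\alpha(\gamma_H+\frac12),\frac12\}$ for the vector field in $L^2(\mu)$;
\item[(ii)] $\min\{\alpha\gamma_H,\frac12(1-\alpha)\}$ in the RKHS norm, if $H\in\HK$ and $\gamma_H<\frac12$.
\end{description}
The value $\alpha=1$ covers the Gaussian process posterior mean \cite[Theorem 3.9]{HOY}. For entire $H$, the rate in (i) holds with all derivatives on every compact set. The estimator also attains the minimax exponent on domains that grow with $N$ (Proposition \ref{prop:growing}).

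\item For the same kernels, the source condition is identified with an explicit growth condition (Corollary \ref{cor:source}). For the Gaussian kernel it forces $H$ to be a Schwartz function with $\int H=0$. Thus \eqref{old} covers none of the mechanical systems tested in \cite{HOY}. Section \ref{sec:examples} gives the exact exponents for all the nonsingular ones.
\end{enumerate}

\paragraph{Comparison with related results in the literature.}
Under \eqref{source} alone, the best rate that we know of is $N^{-\gamma/(2\gamma+2)}$. It is due to Smale and Zhou \cite{SZ07} for ordinary regression, and it is the rate obtained for Hamiltonian trajectory data in \cite{HMOV}. If the eigenvalues of $B$ are $O(j^{-1/p})$, the theory in \cite{CDV,BM,FS} gives $N^{-\gamma/(2\gamma+1+p)}$ in the RKHS norm. Faster uniform rates are known under embedding assumptions \cite{FS}, or for particular kernels and regular designs on bounded domains \cite{TuoZou,HouLi}. The hypotheses of \eqref{old} provide only $p=1$, while \eqref{new} attains the exponent that would correspond to $p=0$. For $\gamma=\frac12$, the exponents of \cite{HOY}, of \cite{SZ07,HMOV}, and of \eqref{new} are $\frac18$, $\frac16$, and $\frac14$. This gain cannot be obtained through the RKHS norm, in which we show that the exponent $\gamma/(2\gamma+2)$ cannot be improved. Our proof combines chaining with a design-independent pointwise variance bound, of the kind used for kernel bandits in \cite{Vakili}.

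For the Gaussian kernel of fixed width, polynomially small approximation errors are known to require $C^\infty$ targets \cite{SZ03}, and Sobolev targets can be handled with super-polynomially small $\lambda$ \cite{LinReimherr}. The work closest to Section \ref{sec:entire} is \cite{DP,DL}, where Taylor expansions and an interpolation inequality yield polynomial $L^2$ and uniform rates on the sampled cube for ordinary regression. We treat gradient data and a family of kernels, give necessary and sufficient conditions and exact exponents, and control the error away from the data.

Extrapolation of entire functions by polynomials of a suitable degree is studied in \cite{Ibragimov} for white noise and in \cite{BDM} for deterministic noise. We borrow that idea to analyze the kernel estimator. The telescoping argument in our inverse theorem goes back to Bernstein; see \cite{Varga} for entire functions and \cite{Wenzel} for finitely smooth kernels. Once Corollary \ref{cor:source} is known, the upper bound in item 2(ii) is what \cite{BM} predicts as $p\to0$ when $\alpha<1$. The new content of that item is the explicit index and the lower bound for each individual Hamiltonian.

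\section{RKHS, operator representations, and kernels of finite order}

This section collects the tools used later. Throughout, $C\ge1$ denotes a constant that may change from line to line. It never depends on $N$, $\lambda$, $\delta$, the degrees $n,k$, the radius $r$, or a generic function $f\in\HK$.

\subsection{Operator representations: preliminaries}

For a multi-index $a$ with $|a|\le s$, let $K_z^a:=\partial_z^aK(z,\cdot)$. The differential reproducing property \cite[Theorem 2.7]{HOY} states that $K_z^a\in\HK$ and $\partial^af(z)=\langle K^a_z,f\rangle_K$ for all $f\in\HK$. The inner product $\langle K_z^a,K_y^a\rangle_K$ is a derivative of $K$ of order at most $2s$, so it is bounded and Lipschitz. Hence, with $\kappa^2=\|K\|_{C_b^{2s}}$,
\begin{equation}\label{sections}
\|K_z^a\|_K\le\kappa,\qquad\|K_z^a-K_y^a\|_K\le C|z-y|^{1/2},\qquad\|f\|_{C_b^s}\le\kappa\|f\|_K .
\end{equation}
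Put $T_zf:=X_f(z)$, $A_Nf:=N^{-1/2}(T_{Z^{(i)}}f)_{i\le N}$, and $B_N:=A_N^*A_N$. Then $\|T_z\|_{HS}^2\le2d\kappa^2$ and $B=\mathbb E\,T_Z^*T_Z$. Assume only that $X_H\in L^2(\mu)$, and let $\hs$ minimize $\|X_h-X_H\|^2_{L^2(\mu)}+\lambda\|h\|_K^2$ over $\HK$. The normal equations are
\begin{equation}\label{normal}
(B_N+\lambda)\hh=\frac1N\sum_{i=1}^NT_{Z^{(i)}}^*X^{(i)},\qquad\lambda\hs=A^*(X_H-A\hs).
\end{equation}
We shall use the following quantities:
\begin{align*}
\|f\|_\lambda^2&:=\|Af\|_{L^2(\mu)}^2+\lambda\|f\|_K^2,&\omega(\lambda)&:=\|A\hs-X_H\|_{L^2(\mu)},\\
\nu_\lambda&:=\sup_{z\in\supp\mu}\|T_z(B+\lambda)^{-1/2}\|_{HS}^2,&\Delta_\lambda&:=\|(B+\lambda)^{-1/2}(B_N-B)(B+\lambda)^{-1/2}\|.
\end{align*}
On the event $\Delta_\lambda\le\frac12$ we have
\begin{equation}\label{compare}
B+\lambda\preceq2(B_N+\lambda),\qquad\|(B_N+\lambda)^{-1}g\|_\lambda\le2\|(B+\lambda)^{-1/2}g\|_K\quad(g\in\HK).
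\end{equation}
The next lemma contains standard facts about Tikhonov regularization.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{description}
\item[(i)] The function $\omega$ is nondecreasing, and $\frac{\lambda}{\|B\|+\lambda}\|X_H\|_{L^2(\mu)}\le\omega(\lambda)\le\|X_H\|_{L^2(\mu)}$. If $0<\lambda'\le\lambda$, then $\|h^*_{\lambda'}-\hs\|_{\lambda'}\le\omega(\lambda)$.
\item[(ii)] Let $H\in\HK$. Then $\|\hs-H\|_K$ is bounded and nondecreasing in $\lambda$. If $H\in\Omega_S^\gamma$, it is at most $S\lambda^\gamma$; if also $\gamma\le\frac12$, then $\|\hs-H\|_\lambda\le S\lambda^{\gamma+1/2}$. Conversely, $\|\hs-H\|_K=O(\lambda^\gamma)$ implies $H\in\Ran B^{\gamma'}$ for $0<\gamma'<\gamma$.
\item[(iii)] One has $\mathbb P(\Delta_\lambda>\frac12)\le4\nu_\lambda^2/N$. With probability at least $1-\delta-4\nu_\lambda^2/N$,
\[
\|\hh-\hs\|_\lambda^2\le\frac{4\nu_\lambda}{N\delta}\left(\omega(\lambda)^2+2d\sigma^2\right).
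\]
\end{description}
\end{lemma}

\begin{proof}
(i) The first claims follow from $X_H-A\hs=\lambda(AA^*+\lambda)^{-1}X_H$. By the resolvent identity and \eqref{normal},
\[
h^*_{\lambda'}-\hs=(1-\lambda'/\lambda)(B+\lambda')^{-1}A^*(X_H-A\hs).
\]
The last claim follows because $\|(B+\lambda')^{-1/2}A^*\|\le1$.

(ii) The direct statements follow from $H-\hs=\lambda(B+\lambda)^{-1}H$ by spectral calculus. The same identity gives $\|\mathbf 1_{[0,\lambda]}(B)H\|_K\le2\|\hs-H\|_K$. Under the converse hypothesis, $H$ is therefore orthogonal to $\ker B$. Summing over dyadic spectral intervals gives $\|B^{-\gamma'}H\|_K^2\le C\sum_{j\ge0}4^{j(\gamma'-\gamma)}<\infty$.

(iii) The IID positive operators
\begin{equation}\label{Xi}
\Xi_i:=(B+\lambda)^{-1/2}T_{Z^{(i)}}^*T_{Z^{(i)}}(B+\lambda)^{-1/2}
\end{equation}
have trace at most $\nu_\lambda$. Computing the variance of their average in the Hilbert--Schmidt norm gives $\mathbb E\Delta_\lambda^2\le\nu_\lambda^2/N$. Next, let $\zeta_i=T_{Z^{(i)}}^*(X^{(i)}-T_{Z^{(i)}}\hs)$. By \eqref{normal}, $\mathbb E\zeta_i=\lambda\hs$ and
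\[
\hh-\hs=(B_N+\lambda)^{-1}\frac1N\sum_i(\zeta_i-\mathbb E\zeta_i).
\]
Moreover, $\mathbb E\|(B+\lambda)^{-1/2}\zeta_i\|_K^2\le\nu_\lambda(\omega(\lambda)^2+2d\sigma^2)$. Markov's inequality and \eqref{compare} give both claims.
\end{proof}

\subsection{Kernels of finite order}\label{sec:order}

\begin{definition}[{\bf Kernel of order $\tau$}]
Let $\tau\ge1$ and $\Lambda_n:=n^{1-1/\tau}$. A kernel has order $\tau$ if $K(x,y)=\int e^{\ii\xi\cdot(x-y)}w(\xi)\,\mathrm d\xi$, where $w\ge0$ is even and integrable and, for some $C$ and all $n\ge1$,
\begin{equation}\label{order}
\int|\xi|^{2n}w(\xi)\,\mathrm d\xi\le(C\Lambda_n)^{2n},\qquad w(\xi)\ge C^{-n}\quad\text{for }|\xi|\le\Lambda_n/C.
\end{equation}
\end{definition}

\begin{example}
The Gaussian kernel $e^{-|x-y|^2/\eta^2}$ has $w\propto e^{-\eta^2|\xi|^2/4}$ and order $2$. The density $w=e^{-|\xi|^\beta}$, $\beta>1$, gives order $\beta/(\beta-1)$. The Sobolev kernel of infinite smoothness in \cite[Example 2.2]{HOY} has $w\propto\prod_j(1-\xi_j^2)_+$ and order $1$.
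\end{example}

For such a kernel, $\HK$ consists of the functions
\[
f(x)=\int e^{\ii\xi\cdot x}u_f(\xi)w(\xi)\,\mathrm d\xi,\qquad u_f\in L^2(w),\quad u_f(-\xi)=\overline{u_f(\xi)},
\]
and $\|f\|_K=\|u_f\|_{L^2(w)}$. We call $u_f$ the {\bf symbol} of $f$. These functions extend to entire functions by \eqref{order}, and they vanish at infinity in $\R^{2d}$ by the Riemann--Lebesgue lemma.

A sampling measure is {\bf admissible} if it has compact support and is not singular with respect to Lebesgue measure. No bound on its density is required.

For an entire function $f$ on $\mathbb C^{2d}$, write $f_b:=\partial^bf(0)/b!$ and
\[
|f|_r:=\sum_{b\ne0}|f_b|\,r^{|b|},\qquad r\ge1.
\]
This seminorm ignores additive constants, as the data do. Termwise differentiation shows that, for every $s$,
\begin{equation}\label{cube}
\|f-f(0)\|_{C^s(Q_r)}\le C_s|f|_{2r},\qquad Q_r:=[-r,r]^{2d}.
\end{equation}
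Put $\lambda_n:=n^{-2n/\tau}$. The {\bf effective degree} of $\lambda\in(0,1]$ is $n(\lambda):=\min\{n\ge1\mid\lambda_n\le\lambda\}$. Since $\lambda_{n-1}\le(en)^{2/\tau}\lambda_n$, the number $n=n(\lambda)$ satisfies
\begin{equation}\label{degree}
\lambda_n\le\lambda\le C^n\lambda_n,\qquad\text{and, as }\lambda\to0,\qquad n\sim\frac\tau2\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)},\quad C^n=\lambda^{-o(1)}.
\end{equation}
The next result shows that, up to factors $C^n$, regularizing with $\lambda$ acts like truncating Taylor series at degree $n(\lambda)$. It is proved in Appendix \ref{app:taylor}.

\begin{proposition}[{\bf Taylor coefficients in the RKHS}]\label{prop:taylor}
Let $K$ have order $\tau$ and let $\mu$ be admissible. The following hold for all $n\ge1$ and $r\ge1$.
\begin{description}
\item[(i)] Every $f\in\HK$ satisfies $|f_b|\le C^{|b|}\lambda_{|b|}^{1/2}\|f\|_K$ for $b\ne0$, and
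\[
\sum_{|b|>n}|f_b|r^{|b|}\le e^{Cr^\tau}(Cr)^n\lambda_n^{1/2}\|f\|_K .
\]
\item[(ii)] Every $f\in\HK$ satisfies $|f|_r\le e^{Cr^\tau}(Cr)^n\|f\|_{\lambda_n}$. In particular, $\nu_\lambda\le C^n$ for $\lambda\ge\lambda_n$.
\item[(iii)] Given real numbers $c_b$, $1\le|b|\le n$, there is $f\in\HK$ with $f_b=c_b$ for these $b$ and $\|f\|_K\le C^n\max_b|c_b|n^{|b|/\tau}$.
\end{description}
\end{proposition}

\section{Optimal error bounds under the source condition}\label{sec:general}

In this section $K\in C_b^{2s+1}$ is any Mercer kernel and $\mu$ is any probability measure. We say that $K$ is {\bf decaying} if, for some $\beta>0$,
\begin{equation}\label{decay}
|\nabla K_z^a(y)|\le C(1+|z-y|)^{-\beta}\qquad\text{for all }z,y\in\R^{2d},\ |a|\le s.
\end{equation}
The Gaussian kernel and the sufficiently smooth Mat\'ern kernels have this property.

\subsection{Convergence upper rates in uniform norms}

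As in \cite{HOY}, let $\hf:=(B_N+\lambda)^{-1}B_NH$ be the noise-free estimator, and write
\begin{equation}\label{split}
\hh-H=\underbrace{\hf-\hs}_{\text{sampling error}}+\underbrace{\hh-\hf}_{\text{noisy sampling error}}+\underbrace{\hs-H}_{\text{approximation error}}.
\end{equation}
The second term is the image of the noise under a linear map. Its RKHS norm is governed by the Hilbert--Schmidt norm of that map, which may be of order $\lambda^{-1}N^{-1/2}$. Its uniform norm is governed by the operator norm, which never exceeds $(N\lambda)^{-1/2}$.

\begin{theorem}[{\bf Uniform bounds for the total reconstruction error}]\label{thm:upper}
Let the noise be sub-Gaussian and let $H\in\Omega_S^\gamma$, $\gamma\in(0,1)$. There is a constant $C$, depending only on $d,K,s,\gamma,S,\sigma$, with the following property. Let $\lambda\in(0,1]$, $\delta\in(0,\frac12)$, and $N\lambda\ge C\log(2/\lambda)\log(1/\delta)$.
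\begin{description}
\item[(i)] If $U$ is covered by $m$ unit cubes, then with probability at least $1-\delta$,
\[
\|\hh-H\|_{C^s(U)}\le C\left(\lambda^\gamma+\sqrt{\frac{\log(m/\delta)}{N\lambda}}\right).
\]
\item[(ii)] If $K$ is decaying, then with probability at least $1-\delta$,
\[
\|\hh-H\|_{C_b^s(\R^{2d})}\le C\left(\lambda^\gamma+\sqrt{\frac{\log(N/\delta)}{N\lambda}}\right).
\]
\end{description}
\end{theorem}

The proof is in Appendix \ref{app:upper}. Part (i) implies \eqref{new}, and it gives the rate $N^{-\gamma/(2\gamma+1)}$ for $\lambda=N^{-1/(2\gamma+1)}$. Part (ii) gives the rate $(\log N/N)^{\gamma/(2\gamma+1)}$ for $\lambda=(\log N/N)^{1/(2\gamma+1)}$.

\subsection{Minimax lower bounds}

These rates are optimal for each individual translation-invariant decaying kernel. The proof of the next theorem is in Appendix \ref{app:lower}.

\begin{theorem}[{\bf Minimax lower bounds}]\label{thm:lower}
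Let $K(x,y)=\Phi(x-y)$ be non-constant and decaying, let the noise be Gaussian, and fix $\gamma\in(0,1)$ and $S>0$. There are a probability measure $\mu$, depending only on $K$, and $c>0$ such that the following holds for all large $N$. For every estimator $\widetilde H$, each of the events below has probability at least $\frac14$ for some $H\in\Omega_S^\gamma$:
\begin{description}
\item[(i)] $\|\widetilde H-H\|_{C_b^1}\ge c(\log N/N)^{\gamma/(2\gamma+1)}$;
\item[(ii)] $\|\widetilde H-H\|_K\ge c(N\log^2N)^{-\gamma/(2\gamma+2)}$;
\item[(iii)] $|X_{\widetilde H}(z)-X_H(z)|\ge cN^{-\gamma/(2\gamma+1)}$, where $z$ is any given point and $\mu$ is replaced by a translate that depends on $z$ and $N$.
\end{description}
\end{theorem}

\begin{remark}
By (ii), no RKHS-norm theorem under the hypotheses of \eqref{old} can improve on the Smale--Zhou exponent. For the same $K$ and $\mu$, Theorem \ref{thm:upper}(ii) is faster by a power of $N$. The first inequality in \eqref{old} therefore loses a power of $N$ in the worst case.
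\end{remark}

\section{Estimation and approximation errors without the source condition}\label{sec:entire}

Throughout this section, $K$ has order $\tau$, $\mu$ is admissible, and $H\in C^1(\R^{2d})$. We first characterize the size of the approximation error and then add the estimation error.

\subsection{Direct and inverse bounds for the approximation error}

An entire function $F$ has {\bf growth $\rho$} if, for some $L>0$,
\begin{equation}\label{growth}
|F(z)|\le Le^{L|z|^\rho}\qquad\text{for all }z\in\mathbb C^{2d}.
\end{equation}
It has finite order if this holds for some $\rho$. For $\gamma\in(-\frac12,\frac12]$ we put
\[
\rho:=\frac{\tau}{1+2\min\{\gamma,0\}},\qquad\text{and, if }\gamma>0,\qquad\rho^*:=\frac{\tau}{\tau-1+2\gamma}.
\]

\begin{definition}[{\bf Growth classes and growth index}]
For $\gamma\le0$, the class $\EE_\gamma$ consists of the real functions on $\R^{2d}$ that extend to entire functions of growth $\rho$. For $\gamma>0$, it consists of the $G\in\HK$ whose symbol agrees $w$-almost everywhere with an entire function of growth $\rho^*$ that vanishes at the origin.

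The growth index $\gamma_H$ is the supremum of the $\gamma\in(-\frac12,\frac12]$ such that $X_H=X_G$ $\mu$-almost everywhere for some $G\in\EE_\gamma$. If there is no such $\gamma$, then $\gamma_H:=-\frac12$.
\end{definition}

The classes $\EE_\gamma$ do not depend on $\mu$. By Proposition \ref{prop:taylor}(i) and Lemma \ref{lem:series}, $\HK\subset\EE_0$.

\begin{remark}\label{rem:unique}
If two real-analytic functions on $\R^{2d}$ have the same vector field $\mu$-almost everywhere, their gradients agree on a set of positive Lebesgue measure. They therefore differ by a constant. If both belong to $\HK$, they vanish at infinity and hence coincide.
\end{remark}

\begin{theorem}[{\bf Characterization of the approximation error}]\label{thm:approx}
For $\gamma\in(-\frac12,\frac12]$, the following are equivalent:
\begin{description}
\item[(a)] $X_H=X_G$ $\mu$-almost everywhere for some $G\in\EE_\gamma$;
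\item[(b)] there is $C$ such that $\omega(\lambda_n)\le C^n\lambda_n^{\gamma+1/2}$ for all $n\ge1$.
\end{description}
In that case, for all $\lambda\in(0,1]$ and $r\ge1$, and with $n=n(\lambda)$,
\begin{equation}\label{bias}
\omega(\lambda)\le C^n\lambda^{\gamma+1/2},\qquad|\hs-G|_r\le e^{Cr^\rho}(Cr)^n\lambda^{\gamma+1/2}.
\end{equation}
If $\gamma>0$, then also $\|\hs-G\|_K\le C^n\lambda^\gamma$. The constants depend on $G$ only through the constant $L$ in its growth bound.
\end{theorem}

The proof is in Appendix \ref{app:approx}.

\begin{corollary}[{\bf Meaning of the source condition}]\label{cor:source}
For $0<\gamma'<\gamma\le\frac12$,
\[
\Ran B^\gamma\subset\EE_\gamma\subset\Ran B^{\gamma'}.
\]
For the Gaussian kernel, every $H$ that satisfies a source condition of positive order is a Schwartz function with $\int H=0$.
\end{corollary}

\begin{proof}
If $H\in\Ran B^\gamma$, then (b) holds by Lemma \ref{lem:basic}(ii). Hence $H\in\EE_\gamma$ by Remark \ref{rem:unique}. If $H\in\EE_\gamma$, then $\|\hs-H\|_K\le\lambda^{\gamma-o(1)}$ by \eqref{degree}, and the converse in Lemma \ref{lem:basic}(ii) applies. For the Gaussian kernel we have $\rho^*<2$, so $u_Hw$ is a Schwartz function by Cauchy's estimates. Then so is $H$, and $\int H=(2\pi)^{2d}u_H(0)w(0)=0$.
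\end{proof}

\subsection{Exact convergence rates with adaptive regularization parameters}

From now on, $\lambda\asymp N^{-\alpha}$ with an arbitrary $\alpha>0$, and $n=n(\lambda)$. By \eqref{degree}, $C^n=N^{o(1)}$.

\begin{theorem}[{\bf Convergence upper rate without the source condition}]\label{thm:entire}
Let $H\in\EE_\gamma$, $\gamma\in(-\frac12,\frac12]$. With probability tending to one, simultaneously for all $r\ge1$,
\begin{equation}\label{main}
|\hh-H|_r\le e^{Cr^\rho}(Cr)^n\left(\lambda^{\gamma+1/2}+\frac{\sigma}{\sqrt N}\right).
\end{equation}
If $\gamma>0$, then also $\|\hh-H\|_K\le C^n(\lambda^\gamma+\sigma/\sqrt{N\lambda})$. Only finite variance of the noise is required.
\end{theorem}

\begin{proof}
Proposition \ref{prop:taylor}(ii) gives $\nu_\lambda\le C^n$, so $\nu_\lambda^2/N\to0$. Apply Lemma \ref{lem:basic}(iii) with $\delta=e^{-n}$. For any $H\in C^1$, with probability tending to one,
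\begin{equation}\label{estimation}
\|\hh-\hs\|_\lambda\le C^n\,\frac{\omega(\lambda)+\sigma}{\sqrt N}.
\end{equation}
We have $\|\cdot\|_{\lambda_n}\le\|\cdot\|_\lambda$ and $\|\cdot\|_K\le\lambda^{-1/2}\|\cdot\|_\lambda$. The claims follow by applying Proposition \ref{prop:taylor}(ii) to $\hh-\hs$ and Theorem \ref{thm:approx} to $\hs-H$.
\end{proof}

By \eqref{cube}, on every compact set the error in $H$ modulo constants, and in each of its derivatives, is at most $N^{-\min\{\alpha(\gamma+1/2),1/2\}+o(1)}$. If $\sigma=0$, the second entry of the minimum disappears.

To show that these bounds are exact, define the {\bf convergence exponent} of random variables $Y_N\ge0$ as $\sup\{t\in\R\mid Y_N=O_{\mathbb P}(N^{-t})\}$.

\begin{theorem}[{\bf Exact convergence exponents}]\label{thm:exact}
Let the noise be Gaussian, let $\alpha>0$, and let $X_H\ne0$ in $L^2(\mu)$.
\begin{description}
\item[(i)] The convergence exponent of $\|X_{\hh}-X_H\|_{L^2(\mu)}$ equals
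\[
\min\left\{\alpha\left(\gamma_H+\tfrac12\right),\tfrac12\right\}.
\]
It is positive if and only if $X_H$ agrees $\mu$-almost everywhere with the vector field of an entire function of finite order. If $H$ itself is entire of finite order, this is also the exponent of $\|X_{\hh}-X_H\|_{C^s(Q_r)}$ for every $s$ and every fixed $Q_r\supset\supp\mu$.
\item[(ii)] If $H\in\HK$ and $\gamma_H<\frac12$, the convergence exponent of $\|\hh-H\|_K$ equals
\[
\min\left\{\alpha\gamma_H,\tfrac12(1-\alpha)\right\}.
\]
\end{description}
\end{theorem}

The proof is in Appendix \ref{app:exact}. We next show that the dependence on $r$ in \eqref{main} is optimal as well.

\begin{proposition}[{\bf Minimax extrapolation}]\label{prop:growing}
Let the noise be Gaussian. Fix $\rho\ge\tau$ and $L>0$, and consider the class of Hamiltonians that satisfy \eqref{growth}. Let $\lambda=N^{-\rho/\tau}$, $n=n(\lambda)$, and $1\le r\le n^{1/\rho}$. With probability tending to one, uniformly over the class,
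\[
\sup_{Q_r}|X_{\hh}-X_H|\le(Cr)^nN^{-1/2}.
\]
Every estimator has error at least $(r/C)^nN^{-1/2}$ in this norm, with probability at least $\frac14$, for some $H$ in the class. In particular, for $r=(\log N)^{\theta/\rho}$ with $0\le\theta<1$, the minimax rate is $N^{-(1-\theta)/2+o(1)}$, and $\hh$ attains it.
\end{proposition}

\begin{proof}
The class is contained in $\EE_\gamma$ with $\gamma+\frac12=\tau/(2\rho)$. Thus $N^{-1/2}=\lambda^{\gamma+1/2}\le C^nn^{-n/\rho}$. The upper bound follows from \eqref{cube}, \eqref{main}, and $r^\rho\le n$.

For the lower bound, let $H_\pm=\pm C_1^{-n}N^{-1/2}z_1^n$. Since $x^n\le(n/(\rho L))^{n/\rho}e^{Lx^\rho}$ for $x\ge0$, both functions belong to the class when $C_1$ is large. Also $N\|X_{H_\pm}\|_{L^2(\mu)}^2\le(C/C_1)^{2n}$. At $(r,0,\dots,0)$ their vector fields differ by at least $2(r/C_1)^nN^{-1/2}$, because $r\le n$. Lemma \ref{lem:testing} gives the lower bound. The last assertion follows from $n\sim\frac\rho2\log N/\log\log N$.
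\end{proof}

Taking $r$ fixed and large shows that a factor $\exp(c\log N/\log\log N)$ is unavoidable. The $o(1)$ in the exponent therefore cannot be replaced by a power of $\log N$.

\begin{proposition}[{\bf Flows that leave the sampled region}]
Let $H\in\EE_\gamma$, and let $F_t(z)$, $t\in[0,T]$, be any trajectory of $X_H$. With probability tending to one, the trajectory $\widehat F_t(z)$ of $X_{\hh}$ satisfies
\[
\max_{t\in[0,T]}|\widehat F_t(z)-F_t(z)|\le N^{-\min\{\alpha(\gamma+1/2),1/2\}+o(1)}.
\]
\end{proposition}

\begin{proof}
Choose $Q_r$ containing the unit neighborhood of the true trajectory, and let $\ell$ be a Lipschitz constant of $X_H$ on $Q_r$. As long as the two trajectories are within distance one, Gr\"onwall's inequality bounds their distance by $Te^{\ell T}\sup_{Q_r}|X_{\hh}-X_H|$. By Theorem \ref{thm:entire}, this quantity has the stated size and is eventually less than one. Hence the bound holds up to time $T$.
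\end{proof}

\section{Examples}\label{sec:examples}

We revisit the experiments of \cite[Section 5]{HOY}. The kernel is Gaussian, $\mu$ is uniform on a cube, and we take Gaussian noise.

\paragraph{Some common Hamiltonian systems.}
The H\'enon--Heiles Hamiltonian is a polynomial. The Frenkel--Kontorova Hamiltonian and the non-convex example of \cite[Section 5.2]{HOY} are entire of growth $1$. All three belong to $\EE_0$. They are unbounded, so they do not belong to $\HK$ even after adding a constant. Hence $\gamma_H=0$, and the exact exponent for the vector field is $\frac12\min\{\alpha,1\}$. It equals $\frac15$ for the value $\alpha=0.4$ used in those experiments, and $\frac12$ for the Gaussian process posterior mean.

\paragraph{Hamiltonians in the RKHS.}
The test function $q_1^2q_2^3e^{-|z|^2/\eta^2}$ of \cite[Section 5.3]{HOY} has a polynomial symbol that is odd in $\xi_2$. It belongs to $\EE_{1/2}$, so its RKHS error is at most $N^{-\min\{\alpha,1-\alpha\}/2+o(1)}$. In contrast, the symbol $e^{-\ii\xi\cdot z}$ of a kernel section $K(z,\cdot)$ does not vanish at the origin, so its index is zero. From gradient data, even a single kernel section is learned at no polynomial rate in the RKHS norm, whatever $\alpha$ is.

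\paragraph{Double pendulum.}
This Hamiltonian is real-analytic, but its denominator $1+\sin^2(q_1-q_2)$ produces complex poles. By Remark \ref{rem:unique}, $\gamma_H=-\frac12$. No schedule $\lambda\asymp N^{-\alpha}$ yields a polynomial rate at fixed kernel width.

\section{Conclusion}

Under the source condition, the optimal uniform convergence exponent is $\gamma/(2\gamma+1)$, and the structure-preserving kernel estimator attains it. For kernels of finite order and admissible sampling, one explicit index determines the exact exponent for every polynomial schedule, including the Gaussian process posterior mean. Two cases are not settled here. Section \ref{sec:entire} does not treat sampling measures with unbounded support, such as Gibbs measures. In the RKHS norm, only an upper bound has been proved when $\gamma_H=\frac12$.

\appendix

\section{Auxiliary results and proofs}

\begin{lemma}[Operator Bernstein inequality {\cite{Minsker}}, in the form of {\cite[Appendix A]{FS}}]\label{lem:bernstein}
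Let $\Xi_i$ be IID self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. Suppose that $\|\Xi_i\|\le\nu$ and $\mathbb E\Xi_i^2\preceq V$, with $V\ne0$ of trace class. Put $g=\log(2e\Tr V/\|V\|)$. For $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1N\sum_{i=1}^N\Xi_i-\mathbb E\Xi_1\Big\|\le C\left(\frac{tg\nu}{N}+\sqrt{\frac{tg\|V\|}{N}}\right),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[Dudley's inequality on a cube]\label{lem:dudley}
Let $(Y_z)$ be a continuous centered process on a unit cube of $\R^{2d}$. Suppose that $Y_z$ and $Y_z-Y_y$ are sub-Gaussian with parameters $v$ and $v|z-y|^{1/2}$. Then, for $t\ge0$,
\[
\mathbb P\Big(\sup_z|Y_z|>C_d\,v(1+t)\Big)\le4e^{-t^2}.
\]
\end{lemma}

This is \cite[Theorem 8.1.6]{Vershynin} combined with the tail bound at one point. The entropy integral is finite because the covering numbers for the metric $|z-y|^{1/2}$ are $O(\epsilon^{-4d})$.

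\begin{lemma}[Reduction to testing]\label{lem:testing}
Let the noise be Gaussian. Suppose that $H_1,\dots,H_M$, $M\ge2$, are at pairwise distance at least $2\zeta$ in some seminorm, and that $N\|X_{H_j}\|_{L^2(\mu)}^2\le\frac15\sigma^2\log M$ for all $j$. Then every estimator has error at least $\zeta$, with probability at least $\frac14$, under some $H_j$.
\end{lemma}

\begin{proof}
An estimate with error less than $\zeta$ identifies $j$. The Kullback--Leibler divergence of the law of the data under $H_j$ from its law under $H=0$ is $N\|X_{H_j}\|^2_{L^2(\mu)}/(2\sigma^2)\le\frac1{10}\log M$. For $M\ge4$, Fano's inequality gives an error probability of at least $1-\frac1{10}-\frac{\log2}{\log M}>\frac14$. For $M\le3$, Pinsker's inequality bounds the total variation distance between two of the laws by $2\sqrt{(\log3)/20}<\frac12$, and the two-point bound applies. These inequalities can be found in \cite[Chapter 2]{Tsybakov}.
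\end{proof}

\begin{lemma}[Series estimates]\label{lem:series}
Fix $\rho>0$ and $t>0$. For $x\ge1$ and $n\ge1$,
\begin{equation}\label{tail}
\sum_{k\ge n}x^kk^{-k/\rho}\le e^{Cx^\rho}x^nn^{-n/\rho},\qquad\sum_{k\ge n}x^k\lambda_k^t\le e^{Cx^{\tau/(2t)}}x^n\lambda_n^t.
\end{equation}
A power series $F$ defines an entire function of growth $\rho$ if and only if $|F_b|\le C^{|b|}|b|^{-|b|/\rho}$ for all $b\ne0$.
\end{lemma}

\begin{proof}
Write $k=n+j$, with the convention $0^0=1$. Then $k^k\ge n^nj^j$. Since $(y/j)^j\le e^y$, we also have $x^jj^{-j/\rho}\le2^{-j}e^{(2x)^\rho/\rho}$. Summing over $j$ gives the first estimate, and the second is its case $\rho=\tau/(2t)$. Growth $\rho$ implies the coefficient bound by Cauchy's estimate on the polydisc of radius $|b|^{1/\rho}$. The converse follows from \eqref{tail} with $n=1$, because there are at most $(2d)^k$ multi-indices of length $k$.
\end{proof}

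We use this count of multi-indices below without further mention.

\begin{lemma}[Coefficients of polynomials]\label{lem:remez}
Let $\mu$ be admissible and let $w$ satisfy \eqref{order}. Every complex polynomial $q$ of degree at most $n$, $n\ge1$, satisfies
\[
|q_b|\le C^n\|q\|_{L^2(\mu)},\qquad|q_b|\le C^n\Lambda_n^{-|b|}\|q\|_{L^2(w)}.
\]
\end{lemma}

\begin{proof}
We may assume that $q$ is real and nonzero. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that, for a convex body $Q\subset\R^{2d}$ and a subset $E$ of positive volume,
\[
\sup_Q|q|\le(8d\,|Q|/|E|)^n\sup_E|q|.
\]
Choose $Q=Q_{r_0}\supset\supp\mu$ with $r_0\ge1$. There is a set $E_0\subset Q$ of positive volume on which the absolutely continuous part of $\mu$ has density at least some $c>0$. By Markov's inequality, $|q|^2\le2\|q\|^2_{L^2(\mu)}/(c|E_0|)$ on a subset $E$ with $|E|\ge|E_0|/2$. Hence $\sup_{Q_1}|q|\le C^n\|q\|_{L^2(\mu)}$.

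The tensor Chebyshev expansion of $q$ has at most $(n+1)^{2d}$ terms, with coefficients at most $2^{2d}\sup_{Q_1}|q|$. The Chebyshev polynomial of degree $k$ has coefficients at most $3^k$. This proves the first estimate. For the second, apply the first to $q(\Lambda_n\,\cdot)$ and the uniform measure on the ball of radius $1/C$, and use the lower bound in \eqref{order}.
\end{proof}

\section{Detailed proofs of theorems and propositions}

\subsection{Proof of Proposition \ref{prop:taylor}}\label{app:taylor}

\begin{proof}
(i) Differentiating the integral representation gives
\begin{equation}\label{moments}
b!\,f_b=\int(\ii\xi)^bu_f\,w\,\mathrm d\xi=\langle u_f,(-\ii\xi)^b\rangle_{L^2(w)}.
\end{equation}
For $k=|b|$, the right side is at most $(C\Lambda_k)^k\|f\|_K$ in absolute value, while $b!\ge(k/(2de))^k$. Thus $|f_b|\le C^kk^{-k/\tau}\|f\|_K$. The tail bound follows from \eqref{tail}.

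(ii) Let $p$ be the Taylor polynomial of $f$ of degree $n$. Using (i) and \eqref{cube} on a fixed cube that contains $\supp\mu$, we get
\[
\|\nabla p\|_{L^2(\mu)}\le\|\nabla f\|_{L^2(\mu)}+C^n\lambda_n^{1/2}\|f\|_K\le C^n\|f\|_{\lambda_n}.
\]
Lemma \ref{lem:remez}, applied to each $\partial_jp$, gives $|f_b|\le C^n\|f\|_{\lambda_n}$ for $1\le|b|\le n$. Adding the tail bound from (i) proves the estimate for $|f|_r$. The bound on $\nu_\lambda$ then follows from \eqref{cube} and
\[
\|T_z(B+\lambda)^{-1/2}\|_{HS}^2=\sum_{j=1}^{2d}\ \sup_{\|f\|_\lambda\le1}|\partial_jf(z)|^2 .
\]

(iii) Let $\mathcal P_n$ be the real span of the symbols $(-\ii\xi)^b$, $1\le|b|\le n$. By Lemma \ref{lem:remez}, the linear functional on $\mathcal P_n\subset L^2(w)$ that sends $(-\ii\xi)^b$ to $b!\,c_b$ has norm at most
\[
C^n\max_bb!\,|c_b|\Lambda_n^{-|b|}\le C^n\max_b|c_b|n^{|b|/\tau}.
\]
By \eqref{moments}, its Riesz representative is the symbol of the required function.
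\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
By \eqref{sections} and Lemma \ref{lem:basic}(ii), the approximation error in \eqref{split} has $C_b^s$ norm at most $\kappa S\lambda^\gamma$. Each of the following steps excludes an event of probability at most $\delta/3$.

\medskip\noindent{\bf Step 1: The sampling error.}
Put $\nu=\max\{1,2d\kappa^2\}/\lambda$. The operators \eqref{Xi} satisfy $\Tr\Xi_i\le\nu$ and $\mathbb E\Xi_i^2\preceq\nu B(B+\lambda)^{-1}$. Let $P$ be any rank-one orthogonal projection, and let $V=\nu(B(B+\lambda)^{-1}+P)$. Then $\nu\le\|V\|\le2\nu$ and $\Tr V\le\nu(\nu+1)$. Lemma \ref{lem:bernstein} and the hypothesis on $N\lambda$ give
\[
\Delta_\lambda\le C_1\sqrt{\frac{\log(2/\lambda)\log(1/\delta)}{N\lambda}}\le\frac12 ,
\]
where $C_1$ does not depend on $\mu$. By \eqref{normal}, $\lambda\hs=B(H-\hs)$, and therefore
\[
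\hf-\hs=(B_N+\lambda)^{-1}(B_N-B)(H-\hs).
\]
Since $\|B\|\le2d\kappa^2$, the function $H$ also satisfies a source condition of order $\gamma/2<\frac12$, with radius independent of $\mu$. Lemma \ref{lem:basic}(ii) gives $\|H-\hs\|_\lambda\le C\lambda^{(1+\gamma)/2}$. By \eqref{compare},
\[
\|\hf-\hs\|_K\le2\lambda^{-1/2}\Delta_\lambda\|H-\hs\|_\lambda\le C\lambda^{\gamma/2}\Delta_\lambda\le C\sqrt{\frac{\log(1/\delta)}{N\lambda}} .
\]
The last step uses that $\lambda^\gamma\log(2/\lambda)$ is bounded. By \eqref{sections}, the same bound holds in $C_b^s$.

\medskip\noindent{\bf Step 2: The noisy sampling error on $m$ cubes.}
Let $E_N\in\R^{2dN}$ be the stacked noise vector. Then $\hh-\hf=R_NE_N$, where
\[
R_N=N^{-1/2}(B_N+\lambda)^{-1}A_N^*,\qquad\|R_N\|^2\le\frac1N\sup_{x\ge0}\frac{x}{(x+\lambda)^2}=\frac1{4N\lambda}.
\]
Condition on the states and fix $|a|\le s$. By \eqref{sections}, the process
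\[
Y_z:=\partial^a(R_NE_N)(z)=\langle R_N^*K_z^a,E_N\rangle
\]
satisfies the hypotheses of Lemma \ref{lem:dudley} with $v=C/\sqrt{N\lambda}$ on every unit cube. A union bound over the $m$ cubes and the multi-indices $a$ gives
\[
\|R_NE_N\|_{C^s(U)}\le C\sqrt{\frac{\log(m/\delta)}{N\lambda}}.
\]
This proves (i). Since the argument is conditional, $U$ may depend on the states.

\medskip\noindent{\bf Step 3: The noisy sampling error far from the data.}
Assume \eqref{decay}, and let $U$ be the set of points within distance $(N/\delta)^{1/\beta}$ of some state. It is covered by $m$ unit cubes with $\log m\le C\log(N/\delta)$, so Step 2 applies on $U$. For $z\notin U$, \eqref{decay} gives $|A_NK_z^a|\le C\delta/N$. By Markov's inequality, $|E_N|^2\le6dN\sigma^2/\delta$ outside an event of probability at most $\delta/3$. Writing $R_N=N^{-1/2}A_N^*(A_NA_N^*+\lambda)^{-1}$, we obtain, for all $z\notin U$,
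\[
|Y_z|\le\frac{|A_NK_z^a|\,|E_N|}{\lambda\sqrt N}\le\frac C{N\lambda}\le\frac{C}{\sqrt{N\lambda}}.
\]
This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
{\bf Step 1: The sampling measure.}
By translation invariance, the matrix $\Gamma=T_zT_z^*$ does not depend on $z$. It is positive definite. Indeed, if $\Gamma v=0$ with $v\ne0$, every $f\in\HK$ is constant in the direction $J^\top v$. Then so is $\nabla\Phi$, which tends to zero at infinity by \eqref{decay}. This would make $\Phi$ constant.

Let $2c_0$ be the smallest eigenvalue of $\Gamma$. By \eqref{decay}, we can choose $z_1,z_2,\dots$ inductively so that
\[
\|T_{z_j}T_{z_l}^*\|\le c_02^{-j-l}\qquad(j\ne l).
\]
The block matrix $\mathcal G=(T_{z_j}T_{z_l}^*)_{j,l}$ then satisfies $c_0I\preceq\mathcal G\preceq CI$ on $\ell^2(\R^{2d})$. Thus $\mathcal Tf:=(T_{z_j}f)_j$ defines a bounded operator, and $\mathcal T\mathcal T^*=\mathcal G$. Let $\mu=\sum_jp_j\delta_{z_j}$, with $p_j$ proportional to $1/(j\log^2(j+1))$.

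\medskip\noindent{\bf Step 2: A family of Hamiltonians.}
Fix a unit vector $e\in\R^{2d}$ and an integer $m$. For a real sequence $v$ supported on $\{m+1,\dots,2m\}$, put $H_v=\sum_jv_jT_{z_j}^*e$. The bounds on $\mathcal G$ give $\|H_v\|_K\asymp|v|$.

Let $\psi=\mathcal T^*\mathcal G^{-1}(v_je/p_j)_j$. Then $T_{z_j}\psi=v_je/p_j$, so $B\psi=H_v$, and $\|\psi\|_K\le C|v|/p_m$. By H\"older's inequality in the spectral representation of $B$,
\[
\|B^{1-\gamma}\psi\|_K\le\|B\psi\|_K^{1-\gamma}\|\psi\|_K^\gamma\le C|v|p_m^{-\gamma}.
\]
Hence $H_v\in\Omega_S^\gamma$ whenever $|v|\le tp_m^\gamma$ and $t>0$ is a small enough constant.

For $l\le m$ we have $|T_{z_l}H_v|\le c_02^{-m}|v|$, and for $l>m$ we have $p_l\le p_m$. Consequently, for $|v|\le tp_m^\gamma$,
\begin{equation}\label{KL}
N\|X_{H_v}\|_{L^2(\mu)}^2\le CN(4^{-m}+p_m)|v|^2\le Ct^2Np_m^{1+2\gamma}.
\end{equation}

\medskip\noindent{\bf Step 3: Testing.}
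In each case we choose $M$ sequences $v$ and an integer $m$ with $Np_m^{1+2\gamma}\le C\log M$. By \eqref{KL}, Lemma \ref{lem:testing} then applies for small $t$.

For (i), take the $m$ coordinate sequences multiplied by $tp_m^\gamma$. The vector fields with indices $j\ne l$ differ at $z_j$ by at least $c_0tp_m^\gamma$. Choose $m$ with $p_m^{1+2\gamma}\asymp\log N/N$. Then $\log m\asymp\log N$, as required.

For (ii), the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov} provides, for $m\ge8$, at least $2^{m/8}$ points of $\{0,1\}^m$ at pairwise Hamming distance at least $m/8$. Multiply them by $tp_m^\gamma/\sqrt m$. The resulting Hamiltonians are separated in $\HK$ by a constant multiple of $tp_m^\gamma$. Choose $m$ with $Np_m^{1+2\gamma}\asymp m$. Since $mp_m\asymp1/\log^2m$, this gives $p_m^{2+2\gamma}\asymp1/(N\log^2N)$.

For (iii), take the two Hamiltonians $\pm tp_m^\gamma T_{z_{m+1}}^*e$ with $Np_m^{1+2\gamma}\asymp1$, and translate the construction so that $z_{m+1}=z$. Their vector fields differ at $z$ by at least $4c_0tp_m^\gamma$.
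\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

\begin{proof}
We write $k=|b|$ when estimating a coefficient with multi-index $b$.

\medskip\noindent{\bf Step 1: (a) implies (b) when $\gamma\le0$.}
By Lemma \ref{lem:series}, $|G_b|\le C^kk^{-k/\rho}=C^k\lambda_k^{\gamma+1/2}$. Since $1/\tau-1/\rho=-2\gamma/\tau\ge0$, for $k\le n$ we have
\[
n^{k/\tau}k^{-k/\rho}=n^{k(1/\tau-1/\rho)}(n/k)^{k/\rho}\le\lambda_n^\gamma e^{n/\rho}.
\]
Proposition \ref{prop:taylor}(iii) thus gives $f\in\HK$ with $f_b=G_b$ for $1\le k\le n$ and $\|f\|_K\le C^n\lambda_n^\gamma$. Bound the tail of $f$ by Proposition \ref{prop:taylor}(i) and the tail of $G$ by \eqref{tail}. With \eqref{cube}, this gives $\|X_f-X_G\|_{L^2(\mu)}\le C^n\lambda_n^{\gamma+1/2}$. By the minimality of $h^*_{\lambda_n}$,
\[
\omega(\lambda_n)^2\le\|X_f-X_G\|^2_{L^2(\mu)}+\lambda_n\|f\|_K^2\le C^n\lambda_n^{2\gamma+1}.
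\]

\medskip\noindent{\bf Step 2: (a) implies (b) when $\gamma>0$.}
Let $u$ be the entire symbol of $G$, so that $u_0=0$. The identity
\begin{equation}\label{exponents}
k^{-k/\rho^*}=\lambda_k^\gamma\Lambda_k^{-k}=k^{-k}\lambda_k^{\gamma-1/2},
\end{equation}
together with Lemma \ref{lem:series} and \eqref{order}, gives
\[
|u_b|\,\|\xi^b\|_{L^2(w)}\le C^k\lambda_k^\gamma,\qquad|u_b|\,b!\le C^k\lambda_k^{\gamma-1/2}.
\]
By the first bound, the Taylor series of $u$ converges absolutely in $L^2(w)$. We may therefore integrate it term by term. By \eqref{moments}, every $f\in\HK$ satisfies
\[
|\langle f,G\rangle_K|\le\sum_{b\ne0}C^k\lambda_k^{\gamma-1/2}|f_b|.
\]
For $k\le n$, use $\lambda_k^{\gamma-1/2}\le\lambda_n^{\gamma-1/2}$ and Proposition \ref{prop:taylor}(ii) with $r=1$. For $k>n$, use Proposition \ref{prop:taylor}(i) and \eqref{tail}. We obtain
\[
|\langle f,G\rangle_K|\le C^n\lambda_n^{\gamma-1/2}\|f\|_{\lambda_n}+C^n\lambda_n^\gamma\|f\|_K\le C^n\lambda_n^{\gamma-1/2}\|f\|_{\lambda_n}.
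\]
Now take $f=G-h^*_{\lambda_n}=\lambda_n(B+\lambda_n)^{-1}G$. Then $\|f\|_{\lambda_n}^2=\lambda_n\langle f,G\rangle_K$, and hence $\omega(\lambda_n)\le\|f\|_{\lambda_n}\le C^n\lambda_n^{\gamma+1/2}$.

\medskip\noindent{\bf Step 3: (b) implies the error bounds, and (a) when $\gamma\le0$.}
Let $\lambda\in(0,1]$ and $n=n(\lambda)$. Since $\omega$ is monotone and $\lambda_{j-1}\le C^j\lambda_j$, condition (b) gives
\[
\omega(\lambda)\le C^n\lambda_n^{\gamma+1/2},\qquad\omega(\lambda_{j-1})\le C^j\lambda_j^{\gamma+1/2}\quad(j\ge2).
\]
Put $v_n=h^*_{\lambda_n}-\hs$, and $v_j=h^*_{\lambda_j}-h^*_{\lambda_{j-1}}$ for $j>n$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{increments}
\|v_j\|_{\lambda_j}\le C^j\lambda_j^{\gamma+1/2}\qquad(j\ge n).
\end{equation}
Proposition \ref{prop:taylor}(ii) and \eqref{tail} now give
\[
\sum_{j\ge n}|v_j|_r\le e^{Cr^\tau}\sum_{j\ge n}(Cr)^j\lambda_j^{\gamma+1/2}\le e^{Cr^\rho}(Cr)^n\lambda^{\gamma+1/2},
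\]
because $\rho=\max\{\tau,\tau/(1+2\gamma)\}$. Thus $h^*_{\lambda_j}-h^*_{\lambda_j}(0)$ converges locally uniformly on $\mathbb C^{2d}$ to an entire function $G$, real on $\R^{2d}$, which satisfies \eqref{bias}. Since $\omega(\lambda_j)\to0$, we have $X_G=X_H$ $\mu$-almost everywhere. The case $\lambda=1$ of \eqref{bias}, together with $h_1^*\in\EE_0$, shows that $G$ has growth $\rho$. This proves (a) for $\gamma\le0$.

If $\gamma>0$, then \eqref{increments} and \eqref{tail} also give $\sum_{j\ge n}\|v_j\|_K\le C^n\lambda^\gamma$. Hence $h^*_{\lambda_j}$ converges in $\HK$. Its limit differs from $G$ by a constant, and we replace $G$ by that limit. Then $\|\hs-G\|_K\le C^n\lambda^\gamma$.

\medskip\noindent{\bf Step 4: (b) implies (a) when $\gamma>0$.}
Let $q_n$ be the orthogonal projection of $u_G$ onto the space $\mathcal P_n$ of Appendix \ref{app:taylor}, and let $q_0=0$. Let $f$ have symbol $u_G-q_n$. By \eqref{moments}, $f_b=0$ for $1\le k\le n$. Proposition \ref{prop:taylor}(i) and \eqref{cube} then give $\|Af\|_{L^2(\mu)}\le C^n\lambda_n^{1/2}\|f\|_K$. Using \eqref{normal},
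\[
\|f\|_K^2=\langle G,f\rangle_K=\langle G-h^*_{\lambda_n},f\rangle_K+\lambda_n^{-1}\langle X_H-Ah^*_{\lambda_n},Af\rangle_{L^2(\mu)}\le C^n\lambda_n^\gamma\|f\|_K.
\]
Therefore $q_n\to u_G$ in $L^2(w)$, and $\|q_n-q_{n-1}\|_{L^2(w)}\le C^n\lambda_n^\gamma$. The coefficient of $\xi^b$ in $q_n-q_{n-1}$ vanishes unless $1\le k\le n$. By Lemma \ref{lem:remez}, \eqref{tail}, and \eqref{exponents},
\[
\sum_{n\ge1}|(q_n-q_{n-1})_b|\le\Lambda_k^{-k}\sum_{n\ge k}C^n\lambda_n^\gamma\le C^kk^{-k/\rho^*}.
\]
By Lemma \ref{lem:series}, $q_n$ converges locally uniformly to an entire function of growth $\rho^*$ that vanishes at the origin. This function equals $u_G$ $w$-almost everywhere, so $G\in\EE_\gamma$.

Finally, by Remark \ref{rem:unique}, the bounds in Step 3 hold for every $G$ as in (a). Their constants depend on $H$ only through the constant in (b). By Steps 1 and 2, that constant depends on $G$ only through $L$.
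\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
{\bf Step 1: The approximation exponents.}
We claim that, as $\lambda\to0$,
\begin{equation}\label{exp1}
\sup\{t\mid\omega(\lambda)=O(\lambda^t)\}=\gamma_H+\tfrac12 .
\end{equation}
By Lemma \ref{lem:basic}(i), the set on the left contains $0$ and contains no $t>1$. If it contains $t\in(0,1]$, then condition (b) of Theorem \ref{thm:approx} holds with $\gamma=t-\frac12$, so $t\le\gamma_H+\frac12$. Conversely, if (a) holds for $\gamma$, then by \eqref{bias} and \eqref{degree} the set contains every $t<\gamma+\frac12$. This proves \eqref{exp1}.

Under the hypotheses of (ii), we have $0\le\gamma_H<\frac12$, and we claim that
\begin{equation}\label{exp2}
\sup\{t\mid\|\hs-H\|_K=O(\lambda^t)\}=\gamma_H .
\end{equation}
The set contains $0$, and it contains every $t<\gamma_H$ by Theorem \ref{thm:approx} and Remark \ref{rem:unique}. If it contained some $t>\gamma_H$, Lemma \ref{lem:basic}(ii) and Corollary \ref{cor:source} would give $H\in\EE_\gamma$ for $\gamma_H<\gamma<\min\{t,\frac12\}$. This contradicts the definition of $\gamma_H$.

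Both approximation errors are monotone in $\lambda$, so these exponents do not change when $\lambda$ is restricted to a sequence $\lambda\asymp N^{-\alpha}$. By \eqref{estimation}, the estimation error is $O_{\mathbb P}(N^{-1/2+o(1)})$ for the vector field in $L^2(\mu)$, and $O_{\mathbb P}(N^{-(1-\alpha)/2+o(1)})$ in $\HK$. Hence, for $t<\frac12$ in case (i) and $t<\frac12(1-\alpha)$ in case (ii), the total error is $O_{\mathbb P}(N^{-t})$ if and only if the approximation error is $O(N^{-t})$. It remains to exclude values of $t$ above these two thresholds.

\medskip\noindent{\bf Step 2: The noise threshold in (i).}
Conditionally on the states, and for any $g\in\HK$, the variable $\langle g,\hh\rangle_K$ is Gaussian with variance
\begin{equation}\label{variance}
\frac{\sigma^2}N\langle g,B_N(B_N+\lambda)^{-2}g\rangle_K .
\end{equation}
Whatever its mean, a Gaussian variable with variance $v^2$ lies in a given interval of length $\ell$ with probability at most $\ell/v$.

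Take a unit eigenvector $g$ of $B$ with eigenvalue $\beta_1>0$. Then
\[
\langle Ag,X_{\hh}-X_H\rangle_{L^2(\mu)}=\beta_1\langle g,\hh\rangle_K-\langle Ag,X_H\rangle_{L^2(\mu)}.
\]
We have $\|B_N\|\le2d\kappa^2$, and $\langle g,B_Ng\rangle_K\to\beta_1$ by the law of large numbers. Thus \eqref{variance} is at least $1/(CN)$ with probability tending to one. The $L^2(\mu)$ error is therefore not $O_{\mathbb P}(N^{-t})$ for any $t>\frac12$.

This proves the $L^2(\mu)$ statement in (i). If $H$ is entire of finite order, the matching upper bound in $C^s(Q_r)$ follows from Theorem \ref{thm:entire} and Remark \ref{rem:unique}. The lower bound holds because this norm dominates the $L^2(\mu)$ norm.

\medskip\noindent{\bf Step 3: The noise threshold in (ii).}
We show that $B_N$ has an eigenvalue close to $\lambda$. Let $n=n(\lambda)$, $b=(n,0,\dots,0)$, and $g=K_0^b/b!$, so that $\langle g,h\rangle_K=h_b$ for all $h\in\HK$. By Proposition \ref{prop:taylor}(iii), choose $f\in\HK$ with $f_b=1$ and all its other coefficients of degrees $1,\dots,n$ equal to zero. Parts (i) and (iii) of that proposition and \eqref{degree} give
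\[
\langle f,g\rangle_K=1,\qquad\|g\|_K\le C^n\lambda^{1/2},\qquad\|f\|_K\le C^n\lambda^{-1/2},\qquad|A_Nf|\le\sup_{\supp\mu}|\nabla f|\le C^n.
\]
Let $\lambda'=\lambda_{2n}$, so that $\lambda'/\lambda\le\lambda_n$. Part (ii), used with degree $2n$, gives $\|(B+\lambda')^{-1/2}g\|_K\le C^n$ and $\nu_{\lambda'}\le C^n$. By Lemma \ref{lem:basic}(iii) and \eqref{compare}, $\|(B_N+\lambda')^{-1/2}g\|_K\le C^n$ with probability tending to one. We work on this event.

Suppose that $B_N$ has no eigenvalue in $(\lambda/M,\lambda M)$, where $M>1$. Let $\Pi$ be its spectral projection for $[0,\lambda/M]$. Then
\[
\|\Pi g\|_K\le C^n(\lambda/M+\lambda')^{1/2},\qquad\|(I-\Pi)f\|_K\le(\lambda M)^{-1/2}|A_Nf|.
\]
It follows that, for a constant $C_1$ independent of $M$,
\[
1=\langle f,g\rangle_K\le\|f\|_K\|\Pi g\|_K+\|(I-\Pi)f\|_K\|g\|_K\le C_1^n\big(M^{-1/2}+\lambda_n^{1/2}\big).
\]
This is false for $M=(2C_1)^{2n}$ and large $n$. Hence $B_N$ has an eigenvalue in $(\lambda/M,\lambda M)$, with $M=N^{o(1)}$. For a corresponding unit eigenvector, the variance \eqref{variance} is at least
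\[
\frac{\sigma^2}{4MN\lambda}=N^{-(1-\alpha)-o(1)}.
\]
As in Step 2, $\|\hh-H\|_K$ is not $O_{\mathbb P}(N^{-t})$ for any $t>\frac12(1-\alpha)$.
\end{proof}

\addcontentsline{toc}{section}{Glossary of symbols}
\section*{Glossary of symbols}
\begin{tabular}{ll}
$\hh$, $\hf$, $\hs$ & Estimator, noise-free estimator, population minimizer\\
$T_z$, $A$, $A_N$ & Pointwise, population, and empirical vector field operators\\
$\omega(\lambda)$ & Approximation error of the vector field in $L^2(\mu)$\\
$\tau$, $w$, $u_f$ & Order of the kernel, spectral density, symbol of $f$\\
$f_b$, $|f|_r$ & Taylor coefficients and their weighted sum\\
$\lambda_n$, $n(\lambda)$ & The numbers $n^{-2n/\tau}$ and the effective degree\\
$\EE_\gamma$, $\gamma_H$ & Growth classes and growth index
\end{tabular}

\end{document}
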